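# Optimal Fourier Feature Maps for Operator-Valued Kernels in Dimensions One to Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fourier feature map with $D$ frequencies replaces an operator-valued shift-invariant kernel on $\mathbb R^n$ by a cosine sum with positive operator weights. Minh (2016) showed that random frequencies give uniform Hilbert–Schmidt error $O(\sqrt{\log D/D})$ when the spectral density has a finite first moment. For $n\le4$, we determine how far this can be improved when the frequencies and weights are chosen freely. Under the same hypotheses, the optimal worst-case error has exact order $D^{-3/10-1/n}$. Higher moments help up to order $5/2$, beyond which the exact order is $D^{-5/(2n)}$, even for band-limited kernels. No logarithms are lost, and the constants do not depend on the output dimension. The upper bounds rest on an inequality for analytic matrix-valued functions: positivity at $O(h^{-n})$ suitable points forces the negative part to be $O(h^{5/2})$ in root mean square, half an order better than interpolation gives. The lower bounds come from explicit kernels with rank-one spectral densities.

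## 1. Introduction

Random Fourier features (Rahimi and Recht, 2007) were extended to matrix-valued kernels by Brault et al. (2016) and to kernels with values in the operators on a Hilbert space by Minh (2016). In both constructions, a kernel $K(x,t)=k(x-t)$ is approximated through a sum

$$\hat k_D(x)=\sum_{l=1}^D\cos\langle\omega_l,x\rangle A_l,\qquad A_l\succeq0. \tag{1}$$

Positivity of the weights is what allows this sum to be factored into a feature map. Sampling the frequencies gives the Monte Carlo rate, whereas deterministic choices do far better for scalar kernels in fixed dimension. We ask for the best rate that any sum (1) can achieve under Minh's hypotheses.

**Our contributions.**

1. *Firstly*, we find the optimal rate for $n\le4$, up to constant factors, under a spectral moment condition of any order $m\ne5/2$. Minh's hypotheses are the case $m=1$.
2. *Secondly*, we construct positive quadrature rules of order $5/2$ for operator-valued measures. Their nodes are computed from a scalar density, and their error bound is independent of the output dimension.
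3. *Thirdly*, we construct kernels on which no choice of frequencies and positive weights does better, whatever the ranks of the weights.

**Related work.** The closest result is the uniform convergence theorem of Minh (2016). Later analyses of vector-valued random features, such as Lanthaler and Nelsen (2023) and Nguyen and Mücke (2026), bound the learning error of independently sampled features.

For scalar kernels, independent sampling has rate $D^{-1/2}$ (Sriperumbudur and Szabó, 2015), while positive quadrature converges faster than every power of $D$ when the spectrum is subgaussian (Dao et al., 2017). For scalar functions with $m$ Fourier moments and unrestricted coefficients, the sharp $L^2$ rate is $D^{-1/2-m/n}$ (Siegel and Xu, 2022). With positive operator weights, we find a smaller exponent, and one that stops growing with $m$.

Exact positive quadrature exists for $d\times d$ matrix-valued measures, with a node bound proportional to $d^2$ (Mädler and Schmüdgen, 2023). It fails in infinite dimensions, by an example of Kimsey (see Curto et al., 2026). Piecewise linear interpolation is dimension-free and has order two, the classical barrier for positive linear approximation (Korovkin, 1957; Vasil'ev, 1993). We know of no earlier dimension-free positive rule of higher order, and of no earlier lower bound matching ours. Borrowed techniques are credited where they are used.

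**Organization.** Section 2 fixes the setting. Section 3 states the optimal rate and the two results that imply it. Appendix A contains the proofs.

## 2. Background

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space. Matrix-valued kernels are included by embedding $\mathbb R^d$ in $\mathcal H$. Put $\Omega=[-1,1]^n$ and $\|f\|_\Omega=\sup_{x\in\Omega}\|f(x)\|_{\rm HS}$. By rescaling, any other compact neighbourhood of the origin gives the same rates. The positive constants $c,C$ depend at most on $n$ and $m$ and may change from line to line.

**Kernels.** We consider positive definite functions

$$k(x)=\int_{\mathbb R^n}\cos\langle\omega,x\rangle\,\mu(\omega)\,d\omega,$$

where $\mu$ is measurable with values in the positive Hilbert–Schmidt operators on $\mathcal H$. For $m>0$, let $\mathcal K_m$ be the class of such functions with

$$\int_{\mathbb R^n}(1+\|\omega\|^m)\,\|\mu(\omega)\|_{\rm HS}\,d\omega\le1 .$$

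**Random feature maps.** Minh (2016) factors $\mu=\tilde\mu\rho$, with $\rho$ a probability density, samples $\omega_l\sim\rho$, and takes $A_l=\tilde\mu(\omega_l)/D$. He assumes $\|\tilde\mu\|_{\rm HS}\le M$ and $\mathbf m_1=\int\|\omega\|\,\|\mu(\omega)\|_{\rm HS}\,d\omega<\infty$. His theorem then gives $\|\hat k_D-k\|_\Omega=O(\sqrt{\log D/D})$ with high probability. The least possible $M$ is $\int\|\mu\|_{\rm HS}$, so $\mathcal K_1$ is exactly the class for which these assumptions can be met with $M+\mathbf m_1\le1$.

**Optimal feature maps.** Every sum (1) has the feature map

$$\hat\Phi_D(x)=\big(\cos\langle\omega_l,x\rangle A_l^{1/2},\ \sin\langle\omega_l,x\rangle A_l^{1/2}\big)_{l=1}^D .$$

For real $D>0$, let $e_D(k)$ be the infimum of $\|k-\hat k\|_\Omega$ over all sums $\hat k$ of the form (1) with at most $D$ terms. The empty sum is allowed, so $e_D(k)\le\int\|\mu\|_{\rm HS}$.

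## 3. Optimal Operator-Valued Feature Maps

**Theorem 1 (Optimal Rate).** *Let $n\le4$, $m>0$, $m\ne5/2$, and put*

$$\beta=\frac12+\min\Big\{m,\frac52\Big\}\Big(\frac1n-\frac15\Big).$$

*Then, for all $D\ge1$,*

$$cD^{-\beta}\le\sup_{k\in\mathcal K_m}e_D(k)\le CD^{-\beta}.$$

*The lower bound is attained by Schwartz functions with values in matrices of size $O(D)$. When $m>5/2$, their spectra lie in $[-8,8]^n$.*

| Exponent $\beta$ | $n=1$ | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|---|
| Minh's hypotheses ($m=1$) | $13/10$ | $4/5$ | $19/30$ | $11/20$ |
| $m>5/2$, or band-limited | $5/2$ | $5/4$ | $5/6$ | $5/8$ |

At $m=5/2$ our lower bound still holds, and the upper bounds for smaller $m$ give every exponent below $\beta$.

### 3.1 First Main Result: Frequency Selection and Upper Bounds

By duality, a set of frequencies is good if matrix functions that are positive on it cannot be very negative elsewhere. Call a smooth function $P:\mathbb R^n\to{\rm Sym}(\mathbb R^d)$ *admissible* if $P$ and all its partial derivatives have Hilbert–Schmidt norm at most $1$ everywhere. Such a function is real analytic. Write

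$$F(\omega)=\|P(\omega)_-\|_{\rm HS},$$

where $P_-$ is the negative part of $P$. The key estimate is one-dimensional.

**Lemma 2.** *Let $P$ be admissible on $\mathbb R$, let $0<s\le\tau$, and let $0<\epsilon\le1$. Let $a_1<\dots<a_J$ satisfy $a_{i+1}-a_i\ge2\tau$ and $[a_i,a_i+2\tau]\subset[-2,2]$. Then, with an absolute constant $C$,*

$$\sum_iF(a_i+s)^2\le(1+\epsilon)^2\sum_iF(a_i)^2+\frac{Cs^2}{\epsilon^2}\Big(\frac1{\tau^2}\sum_iF(a_i+2\tau)^2+\tau^2\Big).$$

Taylor's formula on each interval would give $J\tau^2$ in place of the last term. The lemma says that all the intervals share a single curvature budget. This yields the extra half order in the next theorem.

**Theorem 3 (Frequency Selection).** *Let $n\le4$, let $\rho$ be a probability measure on $[0,1)^n$, and let $0<h\le1$. There is a set $S\subset\mathbb R^n$ with $|S|\le Ch^{-n}$ such that, for every $d$ and every admissible $P$ with $P\succeq0$ on $S$,*

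$$\int F^2\,d\rho\le Ch^5 .$$

**Theorem 4 (Band-Limited Kernels).** *Let $T\ge1$ be an integer. Suppose that $\mu$ vanishes outside $[-T,T]^n$ and that $w=\int\|\mu\|_{\rm HS}<\infty$. For every $D>0$,*

$$e_D(k)\le Cw\,T^{5/2}D^{-5/(2n)}\quad\text{if }n\le4, \tag{2}$$

$$e_D(k)\le Cw\,D^{-1/2}\sqrt{\log(2+T^n/D)}. \tag{3}$$

The frequencies in (2) depend on $k$ only through the scalar function $\|\mu(\omega)\|_{\rm HS}$. Once they are fixed, choosing the weights is a convex problem. The two bounds cross at $T\asymp D^{1/n-1/5}$, which explains the form of $\beta$.

**Comparison with interpolation.** If $P\succeq0$ on a grid of mesh $h$, its multilinear interpolant is positive, so $F\le Ch^2$. Using this instead of Theorem 3 would replace $5/2$ and $1/5$ in $\beta$ by $2$ and $1/4$. That exponent is suboptimal for every $n\le4$, and it equals the Monte Carlo exponent when $n=4$.

**Example (Sums of kernels).** Let $k=\sum_jg_jB_j$, where $B_j\succeq0$ and $g_j$ is a scalar kernel with spectral density $\rho_j$. Suppose that $\sum_j\|B_j\|_{\rm HS}\int(1+\|\omega\|^m)\rho_j\le1$. Then one set of $D$ frequencies achieves error $CD^{-\beta}$, regardless of the number of summands.

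### 3.2 Second Main Result: Kernel Construction and Lower Bounds

We build a kernel with spectral density $\rho(\omega)\,v(\omega)\otimes v(\omega)$, where neighbouring coordinates of $v$ satisfy linear relations that can be tested from finitely many values of $k$. A good positive approximation must nearly satisfy these relations at each of its frequencies. Each frequency then contributes essentially one direction, whatever the rank of its weight.

**Phases.** Let $1\le q\le L=2^J$ be powers of two, with $J\ge1$. For each of the $6n$ indices $a=(i,r)$, where $1\le i\le n$ and $0\le r\le5$, put

$$x_a=\tfrac12q^{-r}\mathbf e_i,\qquad\theta_a=\langle\omega,x_a\rangle,\qquad z_a(\omega)=\frac{1+\mathrm i\cos\theta_a}{1-\mathrm i\cos\theta_a}.$$

Each $z_a$ is smooth, even and of modulus one. Let $L_a=L$ if $r=0$ and $L_a=q$ otherwise. Set

$$\Lambda=\prod_a\{0,\dots,L_a-1\}\subset\mathbb Z^{6n},\qquad|\Lambda|=L^nq^{5n},\qquad z^\xi=\prod_az_a^{\xi_a}.$$

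**Paths and weights.** Let $\Lambda_j=\Lambda\cap2^j\mathbb Z^{6n}$, and let $\pi_j:\Lambda\to\Lambda_j$ round each coordinate down. For $0\le j<J$ and each $\xi\in\Lambda_j$, fix a coordinatewise monotone lattice path from $\pi_{j+1}\xi$ to $\xi$. Let $V_j$ and $E_j$ be the sets of vertices and edges of these paths. Then $V_0=\Lambda$ and $|V_j|\le C2^j|\Lambda_j|$. Define

$$\kappa_j=2^{5j/2}|\Lambda_j|^{1/2},\quad\Sigma=\Big(\sum_{j<J}\kappa_j^{1/3}\Big)^3,\quad t_j=(\kappa_j/\Sigma)^{1/3},\quad\lambda_\xi=\sum_{j<J}\frac{t_j\mathbf 1_{V_j}(\xi)}{|V_j|}.$$

Thus $\sum_jt_j=\sum_\xi\lambda_\xi=1$ and $\sum_j\kappa_j/t_j^2=\Sigma$.

**The kernel.** Let $\rho$ be the uniform density on $[-2\pi q^5,2\pi q^5]^n$, convolved with a smooth even probability density supported in $[-1,1]^n$. Regard $\mathbb C^\Lambda$ as a real subspace of $\mathcal H$ of dimension $2|\Lambda|$, and put

$$v(\omega)=\big(\sqrt{\lambda_\xi}\,z(\omega)^\xi\big)_{\xi\in\Lambda},\qquad\mu(\omega)=\rho(\omega)\,v(\omega)\otimes v(\omega). \tag{4}$$

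This density is smooth, even and supported in $[-8q^5,8q^5]^n$, with ${\rm tr}\,\mu=\|\mu\|_{\rm HS}=\rho$. The kernel therefore also satisfies the trace hypotheses of Minh (2016), and his formula for the sampling measure returns $\rho$.

**Theorem 5 (Lower Bound).** *For every $n$ there is $C_1\ge2$ such that the kernel defined by (4) satisfies $e_D(k)\ge c/\Sigma$ whenever $|\Lambda|\ge C_1D$.*

**Corollary 6.** *Under the hypotheses of Theorem 1, there is a single $k\in\mathcal K_m$ with $e_D(k)\ge cD^{-\beta}/\log^2D$ for all $D\ge2$.*

**Remark.** If $n\ge5$ and $q=1$, then $\kappa_j\le|\Lambda|^{1/2}$, and Theorem 5 gives band-limited kernels with error at least $cD^{-1/2}/\log^3D$. Theorem 1 thus covers every dimension in which the Monte Carlo exponent can be improved.

## 4. Conclusion and Future Work

In dimensions one to four, feature maps of Minh's form can converge polynomially faster than his random construction, with no additional hypothesis on the kernel. Theorem 1 gives the exact gain. Our bounds count frequencies, and they do not control the ranks of the weights or the cost of computing them. We have also not determined whether logarithmic factors occur at the endpoints $m=5/2$ and $n=5$.

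## Appendix A. Proofs of the Main Results

### Proof of Lemma 2

Let $\nu(x,t)$ be the number of eigenvalues of $P(x)$ strictly below $-t$. Then

$$F(x)^2=\int_0^\infty2t\,\nu(x,t)\,dt. \tag{5}$$

Put $b_i=a_i+2\tau$. We count eigenvalue crossings by bounding one determinant from both sides.

*Step 1: steep crossings of a common level.* By Rellich's theorem (Kato, 1976, Chapter II, §6), a real analytic symmetric matrix function on an interval has real analytic eigenvalues $\lambda_r(x)$ and a real analytic orthonormal basis of eigenvectors $u_r(x)$. Fix $t>0$. Call $(i,r)$ a *descent* if $\lambda_r(a_i)\ge-t$ and $\lambda_r(a_i+s)<-(1+\epsilon)t$. The number $N_t$ of descents satisfies

$$N_t\ge\sum_i\big[\nu(a_i+s,(1+\epsilon)t)-\nu(a_i,t)\big]. \tag{6}$$

Let $\sigma=\epsilon t/(2s)$. During a descent, each level in $(-(1+\epsilon)t,-t)$ is first reached at a point where $\lambda_r'\le0$. The values taken at points of $[a_i,a_i+s]$ where $|\lambda_r'|<\sigma$ form a set of measure at most $\sigma s=\epsilon t/2$.

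Averaging over the levels gives a level $\lambda_*<0$ and a set $B$ of at least $N_t/2$ descents such that each $\alpha=(i,r)\in B$ has a point $x_\alpha\in[a_i,a_i+s]$ with

$$\lambda_r(x_\alpha)=\lambda_*,\qquad\sigma_\alpha:=-\lambda_r'(x_\alpha)\ge\sigma .$$

Write $u_\alpha=u_r(x_\alpha)$. Let $B_i$ consist of the members of $B$ with first index $i$, and let $B_{\le i}=B_1\cup\dots\cup B_i$.

*Step 2: an orthogonality relation.* The function $x\mapsto\langle u_\alpha,(P(x)-\lambda_*)u_{\alpha'}\rangle$ vanishes at $x_\alpha$ and $x_{\alpha'}$. If these points coincide, differentiating the eigenvalue equation shows that its derivative there is $-\sigma_\alpha\delta_{\alpha\alpha'}$. This is the orthogonality familiar from self-adjoint matrix polynomials (Gohberg et al., 1982). Newton's interpolation formula gives

$$\langle u_\alpha,(P(b)-\lambda_*)u_{\alpha'}\rangle=-\delta_{\alpha\alpha'}\sigma_\alpha(b-x_\alpha)+(b-x_\alpha)(b-x_{\alpha'})\langle u_\alpha,P[x_\alpha,x_{\alpha'},b]u_{\alpha'}\rangle, \tag{7}$$

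where $P[\cdot,\cdot,\cdot]$ is the second divided difference.

*Step 3: a majorant for the curvature.* Write $P(x)=\sum_jP_jx^j$, so that $\|P_j\|_{\rm HS}\le1/j!$ and

$$P[x,x',b]=\sum_{j,j',l\ge0}P_{j+j'+l+2}\,x^j(x')^{j'}b^l .$$

Let $G_0=\sum_{j\ge0}8^j|P_{j+2}|$. Then $\|G_0\|_{\rm HS}\le e^8$ and $|\langle y,P_{j+2}y'\rangle|\le8^{-j}\|G_0^{1/2}y\|\,\|G_0^{1/2}y'\|$.

For $\gamma\in\mathbb R^B$, put $y_j=\sum_\alpha\gamma_\alpha x_\alpha^ju_\alpha$ and $W\gamma=(4^{-j}y_j)_{j\ge0}\in\ell^2(\mathbb R^d)$. On this space let $G=\bigoplus_{j\ge0}3\cdot2^{-j}G_0$. For $|b|\le2$, summing over $l$ and applying Cauchy–Schwarz gives

$$\sum_{\alpha,\alpha'}\gamma_\alpha\gamma_{\alpha'}\langle u_\alpha,P[x_\alpha,x_{\alpha'},b]u_{\alpha'}\rangle\le\frac43\Big(\sum_j8^{-j}\|G_0^{1/2}y_j\|\Big)^2\le\langle W\gamma,GW\gamma\rangle. \tag{8}$$

The operator $G$ does not depend on $t$. Moreover $\|G\|_{\rm HS}\le C$ and $\|W\|_{\rm HS}^2\le\frac43|B|$.

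*Step 4: the determinant from below.* Put

$$\eta=\frac{\sigma}{4\tau},\qquad\Delta=\frac{\sigma\tau}{64},\qquad Z=I+\eta^{-1}W^*GW .$$

For $\gamma\in\mathbb R^{B_{\le i}}$, let $T_i\gamma=\sum_\alpha\gamma_\alpha u_\alpha/(b_i-x_\alpha)$. Here $b_i-x_\alpha>0$, and $b_i-x_\alpha\le2\tau$ for $\alpha\in B_i$. Hence (7) and (8) yield

$$\langle T_i\gamma,(P(b_i)-\lambda_*)T_i\gamma\rangle\le\langle W\gamma,GW\gamma\rangle-2\eta\|\gamma|_{B_i}\|^2. \tag{9}$$

For $\alpha\in B_{i'}$ with $i'\le i$, we have $b_i-x_\alpha\ge(2(i-i')+1)\tau$. Thus $\sum_i\|T_i\|_{\rm HS}^2\le2|B|/\tau^2$. If $p_i$ counts the singular values of $T_i$ above $4/\tau$, it follows that $\sum_ip_i\le|B|/8$.

There is therefore a subspace of $\mathbb R^{B_{\le i}}$, of codimension at most $p_i+\nu(b_i,\Delta)$, on which $\|T_i\gamma\|\le4\|\gamma\|/\tau$ and $T_i\gamma$ lies in the spectral subspace of $P(b_i)$ for $[-\Delta,\infty)$. Since $\lambda_*<0$, the left side of (9) is at least $-16\Delta\tau^{-2}\|\gamma\|^2=-\eta\|\gamma\|^2$ there. On this subspace,

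$$\langle\gamma,Z\gamma\rangle\ge2\|\gamma|_{B_i}\|^2 .$$

Let $Z_i$ be the successive Schur complements of $Z$, defined by

$$\langle g,Z_ig\rangle=\min\{\langle\gamma,Z\gamma\rangle:\gamma\in\mathbb R^{B_{\le i}},\ \gamma|_{B_i}=g\}.$$

Clearly $Z_i\succeq I$. The minimizer is linear in $g$, so all but at most $p_i+\nu(b_i,\Delta)$ eigenvalues of $Z_i$ are at least $2$. Since $\det Z=\prod_i\det Z_i$,

$$\log_2\det Z\ge\tfrac78|B|-\sum_i\nu(b_i,\Delta). \tag{10}$$

*Step 5: the determinant from above.* Define $H=\max\{I,4G/\eta\}$ by functional calculus. Then $H\succeq I$ and $H-I$ has finite rank, so

$$\det Z\le\det\big(I+\tfrac14H^{1/2}WW^*H^{1/2}\big)\le\det H\cdot\det\big(I+\tfrac14WW^*\big)\le e^{|B|/3}\det H .$$

Let $g_1,g_2,\dots$ be the eigenvalues of $G$. Combining this bound with (10), and using $e^{1/3}<2^{1/2}$ and $N_t\le2|B|$, we obtain

$$N_t\le6\sum_i\nu\Big(b_i,\frac{\epsilon\tau t}{128s}\Big)+6\sum_r\log_2^+\frac{32s\tau g_r}{\epsilon t}.$$

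Insert (6) and integrate against $2t\,dt$. By (5) and the identity $\int_0^\infty2t\log^+(a/t)\,dt=a^2/2$,

$$\sum_i\Big[\frac{F(a_i+s)^2}{(1+\epsilon)^2}-F(a_i)^2\Big]\le\frac{Cs^2}{\epsilon^2\tau^2}\sum_iF(b_i)^2+\frac{Cs^2\tau^2}{\epsilon^2}\|G\|_{\rm HS}^2 .$$

This proves the lemma. ∎

### Proof of Theorem 3

A dyadic cube of side $s=2^{-j}\le1$ is a set $s(z+[0,1)^n)$ with $z\in\mathbb Z^n$. We call $z$ its index and $sz$ its corner. For a family $\mathcal Q$ of such cubes of side $s$, let $\mathcal Q^{[R]}$ consist of the cubes of side $s$ whose index is within sup-distance $R$ of the index of a member of $\mathcal Q$. Put

$$X(\mathcal Q)=\sum_{Q\in\mathcal Q}\sup_QF^2 .$$

We first pass from lines to cubes by Kolmogorov's chaining method.

**Lemma 7.** *For $n\le4$ there is an integer $R=R(n)\ge1$ with the following property. If $P$ is admissible, $P\succeq0$ at the corner of each $Q\in\mathcal Q$, and the cubes of $\mathcal Q^{[R]}$ lie in $[-2,2]^n$, then*

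$$X(\mathcal Q)\le2^{-6}X(\mathcal Q^{[R]})+Cs^{5-n}.$$

*Proof.* Choose any point $\omega_Q$ in each $Q$. Starting from the corner $\omega_{Q,0}$, add its binary digits one coordinate at a time. At step $l=(j-1)n+i$, with $j\ge1$ and $1\le i\le n$, the increment $\omega_{Q,l}-\omega_{Q,l-1}$ is $0$ or $s_l\mathbf e_i$, where $s_l=2^{-j}s$. Put $Y_l=\sum_QF(\omega_{Q,l})^2$. Then $Y_0=0$ and $Y_l\to\sum_QF(\omega_Q)^2$.

Let $\epsilon_l=l^{-2}$ and $\tau_l=\Theta l^3s_l$, where the absolute constant $\Theta\ge1$ is chosen below. Take $R=R(\Theta,n)$ so that $2\tau_l\le Rs$ for all $l$.

The points that move at step $l$ lie on at most $(5/s_l)^{n-1}$ lines parallel to $\mathbf e_i$. On each line, group them by the $i$th index of their cube modulo $R+1$. Points in one group are at least $2\tau_l$ apart, so Lemma 2 applies to each group. The shifted points $\omega_{Q,l-1}+2\tau_l\mathbf e_i$ lie in cubes of $\mathcal Q^{[R]}$, with at most two in any cube. Summing over the groups gives

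$$Y_l\le(1+l^{-2})^2Y_{l-1}+\frac{C_0}{\Theta^2l^2}X(\mathcal Q^{[R]})+C(R+1)\Theta^2l^{10}s_l^{5-n},$$

with $C_0$ absolute. The product $\prod_l(1+l^{-2})^2$ converges, and $\sum_ll^{10}s_l^{5-n}\le Cs^{5-n}$ because $n<5$. Iterate the inequality, choose $\Theta$ so that the total coefficient of $X(\mathcal Q^{[R]})$ is at most $2^{-6}$, and take the supremum over the points $\omega_Q$. ∎

We now adapt the partition of Birman and Solomjak (1967). Call a dyadic cube $Q\subset U=[0,1)^n$ of side $s$ *heavy* if

$$s^{1/2}\big(\rho(Q)+s^n\big)>h^{n+1/2}.$$

The cube $U$ is heavy, and so is the parent of any other heavy cube. At most $\min\{s^{-n},2s^{1/2}h^{-n-1/2}\}$ cubes of side $s$ are heavy, so there are at most $Ch^{-n}$ heavy cubes in all.

Let $\mathcal T_0=\{U\}$, and for $j\ge1$ let $\mathcal T_j$ consist of the cubes of side $2^{-j}$ with a heavy parent. The members of these families that are not heavy partition $U$. Each of them satisfies

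$$s\le h,\qquad\rho(Q)\le h^{n+1/2}s^{-1/2}. \tag{11}$$

Put $\mathcal Q_j=\mathcal T_j^{[R+1]}$, and let $S$ be the set of corners of the cubes in all the $\mathcal Q_j$. Then $|S|\le Ch^{-n}$.

Suppose that $P\succeq0$ on $S$. The parent of a cube in $\mathcal Q_j^{[R]}=\mathcal T_j^{[2R+1]}$ belongs to $\mathcal Q_{j-1}$. For $2^j\ge2R+1$, Lemma 7 therefore gives

$$X(\mathcal Q_j)\le2^{n-6}X(\mathcal Q_{j-1})+C2^{-j(5-n)}.$$

Thus $X_j=2^{j(5-n)}X(\mathcal Q_j)$ satisfies $X_j\le\frac12X_{j-1}+C$. For the boundedly many smaller $j$, we have $X_j\le C$ because $F\le1$. Hence $X_j\le C$ for all $j$. By (11),

$$\int F^2d\rho\le\sum_{2^{-j}\le h}h^{n+1/2}2^{j/2}X(\mathcal Q_j)\le Ch^{n+1/2}\sum_{2^{-j}\le h}2^{-j(9/2-n)}\le Ch^5 .\qquad∎$$

### Proof of Theorem 4

*Proof of (2).* First suppose that $\mu$ is supported in a translate of $U$ and that $w>0$. Take the set $S$ supplied by the translated Theorem 3 for $\rho=\|\mu\|_{\rm HS}/w$.

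Compressing $\mu$ to a finite-dimensional subspace preserves positivity and does not increase its norm. Along an exhausting sequence of subspaces, the compressed kernels converge to $k$ uniformly, by dominated convergence. We may therefore assume that $\mu$ acts on $\mathbb R^d$, with $\|\mu\|_{\rm HS}\le w\rho$.

Let $e$ be the distance in $C(\Omega;{\rm Sym}(\mathbb R^d))$ from $k$ to the convex cone of sums (1) with frequencies in $S$. By the Hahn–Banach theorem, there is a functional $\mathcal L$ of norm at most one that is nonnegative on this cone and satisfies $\mathcal L(k)\le-e$. Define $P$ by

$${\rm tr}(P(\omega)A)=\mathcal L(\cos\langle\omega,\cdot\rangle A),\qquad A\in{\rm Sym}(\mathbb R^d).$$

All $\omega$-derivatives of $\cos\langle\omega,x\rangle$ are bounded by one for $x\in\Omega$, so $P$ is admissible. It is also positive semidefinite on $S$. By Theorem 3,

$$e\le-\int{\rm tr}(P\mu)\,d\omega\le w\int F\,d\rho\le Cwh^{5/2}.$$

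For general $T$, apply this to each of the $(2T)^n$ unit cubes, with $D/(2T)^n$ frequencies each, and add the errors. This corresponds to $h=CTD^{-1/n}$. If $h>1$, the empty sum already gives (2).

*Proof of (3).* We use the partial colouring method of Gluskin (1989) and Giannopoulos (1997). DeVore and Temlyakov (1995) applied Gluskin's theorem to scalar trigonometric approximation. For Hilbert norms we also need the Gaussian correlation inequality (Royen, 2014): the standard Gaussian measure $\Gamma$ satisfies $\Gamma(V\cap V')\ge\Gamma(V)\Gamma(V')$ for closed convex sets $V,V'$ that are symmetric about the origin.

Assume $w=1$ and put $\ell=\sqrt{\log(2+T^n/D)}$. An *atom* is a function $\cos\langle\omega,\cdot\rangle A$ with $\omega\in[-T,T]^n$, $A\succeq0$ and $\|A\|_{\rm HS}\le1$. The function $k$ is a Bochner integral of atoms against a probability measure, so it suffices to approximate finite convex combinations of atoms.

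For the at most $(3T)^n$ points $x\in\Omega\cap T^{-1}\mathbb Z^n$, define

$$|f|_x^2=\sum_{\alpha\in\mathbb N_0^n}\frac{\|\partial^\alpha f(x)\|_{\rm HS}^2}{T^{2|\alpha|}\alpha!}.$$

Atoms satisfy $|f|_x^2\le e^n$. Taylor's series and Cauchy–Schwarz give $\|f\|_\Omega\le e^{n/2}\max_x|f|_x$ for every linear combination of atoms.

Let $f=\sum_{j=1}^Np_jf_j$, with atoms $f_j$, $N>D$, $0<p_1\le\dots\le p_N$ and $\sum p_j\le2$. Put $N'=\lceil N/2\rceil$, so that $p_j\le4/N$ for $j\le N'$. On $\mathbb R^{N'}$ consider the $J\le(3T)^n+1$ Euclidean seminorms

$$g\mapsto\Big|\sum_{j\le N'}g_jp_jf_j\Big|_x,\qquad g\mapsto\Big|\sum_{j\le N'}g_jp_j\Big| .$$

Each such seminorm $\phi$ has $\int\phi^2d\Gamma\le\sigma^2:=16e^n/N$. Diagonalizing $\phi^2$ gives $\int e^{\phi^2/(4\sigma^2)}d\Gamma\le\sqrt2$. For a suitable $C$, it follows that

$$\Gamma\{\phi>C\ell N^{-1/2}\}\le\min\{1/2,\ N'/(10J)\}.$$

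By the correlation inequality, the set $V$ on which all $J$ seminorms are at most $C\ell N^{-1/2}$ has $\Gamma(V)\ge e^{-N'/5}$.

For $y\in\{\pm\frac12\}^{N'}$, symmetry gives $\Gamma(V+y)\ge e^{-N'/8}\Gamma(V)$. Some point therefore lies in at least $2^{N'}e^{-N'/8-N'/5}>e^{0.36N'}$ of these translates. By the entropy bound, a Hamming ball of radius $N'/10$ has at most $e^{0.33N'}$ points. So two of the corresponding vectors $y$ differ in more than $N'/10$ coordinates.

Their difference $\chi$ lies in $2V\cap\{0,\pm1\}^{N'}$. After a possible change of sign, more than $N/40$ of its entries equal $-1$. Replacing $p_j$ by $(1+\chi_j)p_j$ for $j\le N'$ keeps the weights nonnegative and removes more than $N/40$ terms. It changes $f$ in norm, and also $\sum p_j$, by at most $C\ell N^{-1/2}$.

Start with total weight one and repeat until at most $D$ terms remain. The values of $N$ decrease geometrically, so the accumulated changes are at most $C'\ell D^{-1/2}$. If this is at most one, the total weight stays at most two, as required. Otherwise the empty sum proves (3). ∎

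### Proof of Theorem 5

Let $\hat k$ be a sum (1) with at most $D$ terms and $\|\hat k-k\|_\Omega=\varepsilon$. After compression, we may assume that its weights act on $\mathbb C^\Lambda$. Splitting them into rank-one operators, write

$$\hat k(x)=\sum_p\cos\langle\omega_p,x\rangle\,u_p\otimes u_p,$$

where the $\omega_p$ take at most $D$ distinct values. For $u\in\mathbb C^\Lambda$, put

$$\tilde u_\xi=u_\xi/\sqrt{\lambda_\xi},\qquad Su=|\Lambda|^{-1/2}\tilde u,\qquad\zeta(\omega)=Sv(\omega)=|\Lambda|^{-1/2}(z^\xi)_{\xi\in\Lambda}.$$

Let $\Pi$ be the orthogonal projection onto the complex span of the vectors $\zeta(\omega_p)$. Its complex rank is at most $D$.

*Step 1: testing the relations.* In analogy with Korovkin's test function $(t-x)^2$, define

$$Q_j(\omega,u)=\sum_{\{\xi,\xi+\mathbf e_a\}\in E_j}\big|(1-\mathrm i\cos\theta_a)\tilde u_{\xi+\mathbf e_a}-(1+\mathrm i\cos\theta_a)\tilde u_\xi\big|^2 .$$

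Then $Q_j(\omega,v(\omega))=0$. Each summand is a quadratic polynomial in $\cos\theta_a$, so

$$Q_j(\omega,u)=\sum_x\cos\langle\omega,x\rangle\,\langle u,B_{j,x}u\rangle .$$

Here $x$ ranges over the points $0,x_a,2x_a$ of $\Omega$, and the $B_{j,x}$ are real symmetric operators supported on the coordinates in $V_j$.

Vertex degrees are at most $12n$, and $\lambda_\xi\ge t_j/|V_j|$ on $V_j$. Hence $B_{j,x}$ has operator norm at most $C|V_j|/t_j$ and rank at most $2|V_j|$. Consequently,

$$\sum_pQ_j(\omega_p,u_p)=\sum_x{\rm tr}\big(B_{j,x}(\hat k(x)-k(x))\big)\le C\varepsilon\,|V_j|^{3/2}/t_j. \tag{12}$$

*Step 2: a Poincaré inequality.* Fix $\omega$ and $u$, and put $y_\xi=z^{-\xi}\tilde u_\xi$. Each summand of $Q_j$ is at least $|y_{\xi+\mathbf e_a}-y_\xi|^2$.

A path of level $j$ has at most $6n2^j$ edges. It stays within one fibre of $\pi_{j+1}$, so each edge lies on at most $2^{6n}$ such paths. The fibres of $\pi_j$ all have the same size. Cauchy–Schwarz along the paths therefore gives

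$$\frac1{|\Lambda|}\sum_{\xi\in\Lambda}|y_{\pi_j\xi}-y_{\pi_{j+1}\xi}|^2\le\frac{C2^j}{|\Lambda_j|}Q_j(\omega,u).$$

Since $\pi_0\xi=\xi$, $\pi_J\xi=0$ and $\sum t_j=1$, another application of Cauchy–Schwarz yields

$$\|Su-y_0\zeta(\omega)\|^2=\frac1{|\Lambda|}\sum_\xi|y_\xi-y_0|^2\le C\sum_{j<J}\frac{2^j}{t_j|\Lambda_j|}Q_j(\omega,u).$$

Let $B=S(I-\Pi)S$. Applying this inequality to each pair $(\omega_p,u_p)$ and using (12), we obtain

$${\rm tr}(B\hat k(0))=\sum_p\|(I-\Pi)Su_p\|^2\le C\varepsilon\sum_j\kappa_j/t_j^2=C\varepsilon\Sigma .$$

Moreover $\|S\|^2\le1/t_0$, so $\|B\|_{\rm HS}\le\sqrt{2|\Lambda|}/t_0\le\sqrt2\,\Sigma$. Hence

$$\int\|(I-\Pi)\zeta\|^2d\rho={\rm tr}(Bk(0))\le C\varepsilon\Sigma. \tag{13}$$

*Step 3: the vectors $\zeta(\omega)$ are spread out.* Under $\rho$, the coordinates of $\omega$ are independent and uniform modulo $4\pi q^5$. Each $\theta_a$ is thus uniform modulo $2\pi$. By a union bound, the event $\mathcal E$ that $|\sin\theta_a|\ge1/(12n)$ for all $a$ has probability at least $1/2$.

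Write $z_a=e^{\mathrm i\varphi(\theta_a)}$, where $\varphi(\theta)=2\arctan\cos\theta\in[-\pi/2,\pi/2]$. Summing geometric series gives

$$|\langle\zeta(\omega),\zeta(\omega')\rangle_{\mathbb C}|^2\le\prod_a\min\Big\{1,\frac{\pi^2}{L_a^2(\varphi(\theta_a)-\varphi(\theta_a'))^2}\Big\}.$$

Fix $\omega'$. On each of the two arcs where $|\sin\theta|\ge1/(12n)$, the function $\varphi$ is monotone with derivative of modulus at least $1/(12n)$. Modulo $2\pi$, the angle $\theta_{(i,0)}$ is uniform. For $r\ge1$, the angle $\theta_{(i,r)}$ is uniform on $q$ equally spaced points, given $\theta_{(i,0)},\dots,\theta_{(i,r-1)}$.

It follows that the $a$th factor, multiplied by the indicator of the two arcs, has conditional expectation at most $C/L_a$. Integrating successively,

$$\iint_{\mathcal E\times\mathcal E}|\langle\zeta(\omega),\zeta(\omega')\rangle_{\mathbb C}|^2\,d\rho\,d\rho\le C/|\Lambda| .$$

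The left side is the squared Hilbert–Schmidt norm of the complex matrix $\int_{\mathcal E}\zeta\zeta^*d\rho$. Hence $\int_{\mathcal E}\|\Pi\zeta\|^2d\rho\le C\sqrt{D/|\Lambda|}$, which is at most $1/4$ if $C_1$ is large enough. Since $\|\zeta\|=1$, the left side of (13) is then at least $1/4$. Thus $\varepsilon\ge c/\Sigma$. ∎

### Proof of Theorem 1

*Upper bound.* Write $k=\sum_{j\ge0}k_j$ by restricting $\mu$ to $\|\omega\|_\infty\le1$ for $j=0$ and to $2^{j-1}<\|\omega\|_\infty\le2^j$ for $j\ge1$. The $j$th piece has $w\le C2^{-jm}$. Whenever $\sum_jD_j\le D$, we have $e_D(k)\le\sum_je_{D_j}(k_j)$. Below, $\delta>0$ is small in terms of $m$ and $n$, and $c$ is chosen to meet this budget.

If $m>5/2$, take $D_j=c2^{-\delta j}D$. By (2),

$$e_{D_j}(k_j)\le CD^{-5/(2n)}\,2^{-j(m-5/2-5\delta/(2n))},$$

and these bounds sum to at most $CD^{-\beta}$.

If $m<5/2$, define the real number $j_*\ge0$ by $2^{j_*}=D^{1/n-1/5}$, and take $D_j=c2^{-\delta|j-j_*|}D$. Note that $2^{-mj_*}D^{-1/2}=D^{-\beta}$ and $2^{nj_*}\le D$. Using (2) for $j\le j_*$ and (3) for $j>j_*$ gives

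$$e_{D_j}(k_j)\le CD^{-\beta}\begin{cases}2^{-(5/2-m-5\delta/(2n))(j_*-j)},&j\le j_*,\\[2pt]2^{-(m-\delta/2)(j-j_*)}\sqrt{1+j-j_*},&j>j_*.\end{cases}$$

Again the sum is at most $CD^{-\beta}$.

*Lower bound.* Since $|\Lambda_j|=(2^{-j}L)^n\max\{1,2^{-j}q\}^{5n}$,

$$\kappa_j=\max\big\{L^{n/2}2^{j(5-n)/2},\ |\Lambda|^{1/2}2^{-j(6n-5)/2}\big\}.$$

For $1\le n\le4$, the first term increases geometrically and the second decreases geometrically. Therefore

$$\Sigma\le C\big(L^{5/2}+|\Lambda|^{1/2}\big).$$

The support of (4) shows that $cq^{-5m}k\in\mathcal K_m$. Given $q$, let $L$ be the least power of two with $L^nq^{5n}\ge C_1D$.

If $m>5/2$, take $q=1$. Then $\Sigma\le CD^{5/(2n)}$, and Theorem 5 gives the claim.

If $m\le5/2$, let $q$ be the largest power of two not exceeding $D^{(5-n)/(25n)}$. Then $q\le D^{1/5}<L\le CD^{1/5}$ and $|\Lambda|\le CD$, so $\Sigma\le CD^{1/2}$. By Theorem 5, the normalized kernel has error at least

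$$cq^{-5m}D^{-1/2}\ge cD^{-1/2-m(1/n-1/5)}.\qquad∎$$

### Proof of Corollary 6

Let $k^{(j)}\in\mathcal K_m$ be the kernel just constructed for $2^j$ frequencies. Place these kernels on mutually orthogonal subspaces, and put $k=\sum_{j\ge1}\frac{6}{\pi^2j^2}k^{(j)}\in\mathcal K_m$. Compression to one subspace preserves positivity and does not increase the error. For $j=\lceil\log_2D\rceil$, this gives

$$e_D(k)\ge cj^{-2}e_{2^j}(k^{(j)})\ge cD^{-\beta}/\log^2D .\qquad∎$$
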